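# The Sample Complexity of Frequency Domain Identification: Adaptive Excitation Beats Every Open-Loop Input

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples are needed to learn a strictly stable system, of possibly infinite order, to accuracy $\epsilon$ in the $\mathcal H_\infty$ norm. The data form one trajectory with bounded inputs and colored sub-Gaussian noise. With $d_u$ inputs and $d_y$ outputs, the best open-loop experiment needs order $\epsilon^{-3}d_u(d_u+d_y+\log 1/\epsilon)$ samples. The known guarantee for the Empirical Transfer Function Estimate (ETFE) is therefore optimal in open loop. If the input may depend on past outputs, the optimal order drops to $\epsilon^{-3}d_u(\sqrt{d_y\ell}+\ell)$, where $\ell=\log(\min\{d_u,d_y\}/\delta)$ and $\delta$ is the failure probability. Both results are tight up to constants once $1/\epsilon$ exceeds a polynomial in the other parameters. Identifying the whole frequency response thus costs essentially the same as deciding whether it is zero. The gain disappears if the response is only known to be Lipschitz. The optimal experiment uses the Fourier transform of a sample of badly estimated frequencies to locate the others.

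## 1 Introduction

Let an unknown linear time-invariant plant be described by

$$y_t=G(\mathrm q)u_t+v_t,\qquad G(\mathrm q)=\sum_{\tau\ge0}g_\tau \mathrm q^{-\tau},\tag{1}$$

with input $u_t\in\mathbb R^{d_u}$, output $y_t\in\mathbb R^{d_y}$, noise $v_t$ and delay operator $\mathrm q^{-1}$. Robust control design calls for an estimate of $G(e^{j\omega})$ that is accurate at every frequency. We ask how long an experiment must last to deliver one, and which inputs it should use.

The standard method applies a periodic input and computes the ETFE [2, 3]. Tsiamis, Abdalmoaty, Smith and Lygeros [1] analyzed it under strict stability, $\sum_t t\|g_t\|_{\rm op}<\infty$. From $N$ samples they obtained an $\mathcal H_\infty$ error of order $N^{-1/3}$, up to logarithmic and dimensional factors. They left open minimax lower bounds, the single-trajectory case, and the connection between function classes and experiment design. Later finite-sample work treats multisine least squares [4] and low-order systems [5].

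The closest lower bounds concern scalar systems. Goldenshluger [6] studied minimax estimation of decaying impulse responses. For finite impulse response (FIR) filters and inputs fixed in advance, Tu, Boczar, Packard and Recht [7] found the optimal $\mathcal H_\infty$ error, including its logarithm. Tu, Boczar and Recht [8] proved a lower bound without the logarithm for adaptive inputs, which holds already for estimating the norm. The benefit of adaptive excitation has been quantified for state-space models and finite hypothesis classes [9, 10]. In non-parametric regression over classical smoothness classes, adaptive sampling does not improve the minimax rate [11, 12], and one might expect the same here. We show that strictly stable systems behave differently.

The paper makes three contributions.

**The optimal sample complexity over all experiments.** We give an adaptive stepped-sine experiment and a matching lower bound for every causal input strategy. The bounds agree in the accuracy, the confidence, the signal-to-noise ratio, the stability constant and both dimensions. They cover every order $s\ge1$ of strict stability.

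**The price of open-loop excitation.** We also determine the optimal open-loop complexity. It is larger by a factor that is polynomial in the dimensions and unbounded as $\epsilon\to0$. If strict stability is weakened to Lipschitz continuity, adaptive experiments also need this larger number of samples.

**A Fourier method for locating errors.** Sequential testing finds $k$ exceptional points among $M$ at a cost of order $M\log k$ [13, 14]. In our problem $k$ can be a power of $M$, so this would not remove the logarithm. We show that summability of the impulse response forces a sample of the exceptional frequencies to reveal where more of them lie.

Several ingredients are borrowed. Our pilot estimate is hard thresholding [15]. The set of large Fourier coefficients that we use is the "large spectrum" of additive combinatorics [16]. The square-root advantage of testing over estimation is classical [17]. Our lower bounds hide narrow bumps in frequency, as in [7, 8], and their scalar cases at constant confidence are essentially contained in those papers. To our knowledge, the adaptive upper bound is new even for scalar systems, as are the matching multivariable lower bounds.

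**Notation.** We write $[M]=\{0,\dots,M-1\}$, $d=\min\{d_u,d_y\}$ and $\|G\|_{\mathcal H_\infty}=\sup_\omega\|G(e^{j\omega})\|_{\rm op}$. The standard basis vectors are $\mathbf e_p$. For matrices, $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}(X^*Y)$. A real or complex random vector $\xi$ is $\nu$-sub-Gaussian if $\mathbb E\exp(\operatorname{Re}a^*\xi)\le\exp(\nu\|a\|^2/2)$ for all $a$. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $s$.

## 2 Problem formulation

**Assumption 1 (Noise).** We have $v_t=H(\mathrm q)e_t$, where the $e_t$ are i.i.d. and $1$-sub-Gaussian. The unknown filter $H(\mathrm q)=\sum_{t\ge0}h_t\mathrm q^{-t}$ satisfies $\|H\|_{\mathcal H_\infty}\le\sigma$ and $\sum_t t\|h_t\|_{\rm op}\le L_H$.

**Assumption 2 (Input bound).** For all $t\in\mathbb Z$, $\|u_t\|\le D$. The inputs before time $0$ are fixed and unknown.

**Assumption 3 (Strict stability of order $s\ge1$).** We have $\sum_t t^s\|g_t\|_{\rm op}\le L$.

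The plant class of [1] is the case $s=1$. That paper imposes strict stability on the noise autocorrelation, which is slightly weaker than imposing it on $H$. It uses $d_u$ independent trajectories, whereas we use one.

### 2.1 Excitation

An *adaptive experiment* of length $N$ chooses each $u_t$, $t\in[N]$, as a function of $y_0,\dots,y_{t-1}$ and an independent random seed. It then returns an estimate $\hat G$. The experiment is *open-loop* if its inputs depend on the seed alone. Multisines and pseudorandom binary sequences are examples. The designer knows $s$, $L$, $\sigma$ and $D$.

### 2.2 Objective

> **Problem 1 (Sample complexity).** Given $\epsilon>0$ and $0<\delta\le1/10$, find the smallest length of an experiment that guarantees
> $$\mathbb P\big(\|\hat G-G\|_{\mathcal H_\infty}\le\epsilon\big)\ge1-\delta$$
> whenever Assumptions 1–3 hold. Denote this length by $N_{\rm ad}$ for adaptive experiments and by $N_{\rm ol}$ for open-loop ones.

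Throughout, we assume the burn-in condition

$$L/\epsilon\ge P^{C_s},\qquad P=d_u+d_y+1/\delta+(LD+L_H)/\sigma,\tag{2}$$

where $C_s$ is a sufficiently large constant depending only on $s$. The results are expressed through

$$N_\star=\frac{\sigma^2}{D^2\epsilon^2}\Big(\frac L\epsilon\Big)^{1/s},\qquad \kappa(\ell)=d_u\big(\sqrt{d_y\ell}+\ell\big).$$

Here $N_\star$ is the time needed to measure one scalar gain to accuracy $\epsilon$, multiplied by the number of frequencies that must be resolved.

## 3 Sample complexity of adaptive experiments

**Theorem 1 (Adaptive experiments).** Under (2),

$$N_{\rm ad}\asymp N_\star\,d_u\Big(\sqrt{d_y\log(d/\delta)}+\log(d/\delta)\Big).$$

The lower bound holds already for white Gaussian noise and a plant initially at rest.

For $s=1$ and fixed $\delta$, the optimal error after $N$ samples is therefore of order

$$\left(\frac{L\sigma^2}{D^2}\cdot\frac{d_u\sqrt{d_y\log(2d)}}{N}\right)^{1/3}.$$

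There is no logarithm of $N$. In high dimensions, the dimensional factor is also smaller than $d_ud_y$, the number of unknowns at a single frequency.

**Remark 1.** Merely deciding between $G=0$ and $\|G\|_{\mathcal H_\infty}\ge3\epsilon$, with both error probabilities at most $\delta$, takes at least $cN_\star\kappa(\log(1/\delta))$ samples (Appendix G). Full identification only replaces $1/\delta$ by $d/\delta$.

The rest of this section constructs the experiment. All proofs are in the Appendix.

### 3.1 Stepped-sine queries

Set

$$\eta=\epsilon/10,\qquad m=\lceil(L/\eta)^{1/s}\rceil,\qquad M=8m,\qquad \alpha=\frac1{4s+4}.$$

By (2), we may assume any fixed inequality of the form $CP^C\log^CM\le M^c$. We refer to this as "$M$ is large".

We call $x\in[M]$ a *cell* and put $\omega_x=2\pi x/M$. The target is

$$F(x)=G(e^{j\omega_x})/\eta=\sum_{t\in[M]}c_te^{-j\omega_xt},\qquad c_t=\eta^{-1}\sum_{\tau\equiv t\ (\mathrm{mod}\ M)}g_\tau .$$

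Assumption 3 gives

$$\sum_{t\ge T}\|c_t\|_{\rm F}\le\sqrt d\,(M/T)^s\quad\text{for all }T>0.\tag{3}$$

We work in an idealized model. A *query* consists of a cell $x$, a real unit vector $b$ and a weight $w\ge M^{-1/4}$. It costs $w$ and returns $F(x)b+\xi$. The noise $\xi$ is drawn independently of the past, from a $(1/w)$-sub-Gaussian law that depends only on $(x,b,w)$. Physically, a query is a burst of sinusoids whose duration is proportional to $w$.

**Lemma 1 (Reduction).** Let $Q\le M^{9/8}$. Suppose that, for every such $F$ and noise law, an algorithm has probability at least $1-\delta/2$ of spending at most $Q$ and returning $\hat F$ with $\max_x\|\hat F(x)-F(x)\|_{\rm op}\le5/4$. Then some experiment of length at most $CQ\sigma^2/(D\epsilon)^2$ meets the guarantee of Problem 1. It is open-loop if the queries are fixed in advance.

To *measure* a cell means to query $\mathbf e_1,\dots,\mathbf e_{d_u}$ there, each with weight $C(d_u+d_y+\log M)$. This costs

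$$B=Cd_u(d_u+d_y+\log M).$$

By (7) below, the error is at most $1/8$ in operator norm, except with probability $M^{-2}$. Our aim is to measure very few cells.

### 3.2 Pilot estimate

**Lemma 2 (Pilot).** At cost $d_uM$ one can compute $F_0$ such that, with probability at least $1-1/M$, the residual $f(x)=F(x)-F_0(x)=\sum_{t\in[M]}\gamma_te^{-j\omega_xt}$ satisfies

$$\sum_{t\ge T}\|\gamma_t\|_{\rm F}\le\sqrt d\,(M/T)^s\quad(T>0),\qquad \sum_x\|f(x)\|_{\rm F}^2\le M^{1-\alpha}.\tag{4}$$

The pilot is thus accurate on all but a vanishing fraction of the cells. Subtracting $F_0(x)b$ from the answers, we query $f$ from now on.

Each cell will be measured at most once. For the analysis we can therefore draw all measurement outcomes $\tilde f(x)$ in advance. **We condition on the pilot and on these outcomes**, and assume (4) and $\max_x\|\tilde f(x)-f(x)\|_{\rm op}\le1/8$. This excludes probability at most $2/M$.

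A cell is *closed* once it has been measured, and *open* before that. It is a *peak* if $\|\tilde f(x)\|_{\rm op}\ge9/8$. Other cells have $\|f(x)\|_{\rm op}\le5/4$, so it suffices to close every peak.

For a peak $x$, let $S_x=ab^*$, where $a,b$ are leading left and right singular vectors of $\tilde f(x)$. Then

$$\|S_x\|_{\rm F}=1,\qquad |\langle S_x,Y\rangle|\le\|Y\|_{\rm op}\ \text{ for all }Y,\qquad\langle S_x,f(x)\rangle\ge1.\tag{5}$$

On closing a cell, the algorithm learns whether it is a peak and, if so, learns $S_x$.

### 3.3 Detection

Detecting that a matrix is large is cheaper than measuring it.

**Lemma 3 (Test).** For every *level* $\ell\ge2$ there are an integer $r$, a weight $w\ge1$ with $rw\le C\kappa(\ell)$, and a test with the following property. Let $\Phi\in\mathbb C^{d_y\times d_u}$, and let $b_1,\dots,b_r$ be i.i.d. uniform on $\{\pm d_u^{-1/2}\}^{d_u}$. The test sees $\Phi b_i+\xi_i$ and $\Phi b_i+\xi_i'$ for $i\le r$. Given the $b_i$, the $2r$ noises are independent and $(1/w)$-sub-Gaussian. Then the test fires

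- with probability at least $1-e^{-\ell}$ if $\|\Phi\|_{\rm op}\ge1/4$;
- with probability at most $e^{-\ell}+C_0\|\Phi\|_{\rm F}^2$ for every $\Phi$, where $C_0$ is universal.

Call a cell *quiet* if $C_0\|f(x)\|_{\rm F}^2\le1/10$, and *loud* otherwise. By (4), at most $CM^{1-\alpha}$ cells are loud. For a set of lags $\Lambda\subseteq[M]$, let $f_\Lambda(x)=\sum_{t\in\Lambda}\gamma_te^{-j\omega_xt}$. We build two subroutines from the test. Every call uses fresh queries and fresh randomness.

*Inspection of an open cell $x$ at level $\ell$.* Let $J=\lceil\log_2M\rceil$. Test $f(x)$ at levels $\ell,\ell+1,\dots,\ell+J-1$, stopping as soon as a test does not fire. If all $J$ tests fire, measure $x$.

*Sweep $(\Lambda,\rho)$, where $|\Lambda|\le\rho M$ and $M^{-2\alpha}\le\rho\le e^{-2}$.* Take $r,w$ for level $\log(1/\rho)$ and draw $b_1,\dots,b_r$. Query every cell twice in each direction $b_i$, with the reduced weight $\rho w$. Project each of the $2r$ resulting functions of $x$ onto the lags in $\Lambda$. Apply the test to the projected values at each cell, and inspect at level $2$ every open cell where it fires.

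**Lemma 4 (Subroutines).** Let $2\le\ell\le\log M$.

1. An inspection at level $\ell$ closes a peak with probability at least $1-2e^{-\ell}\ge2/3$. Its cost never exceeds $M^{\alpha/8}$. On a quiet cell, its cost has second moment at most $C\kappa(\ell)^2$.
2. A sweep closes each open peak satisfying $\|f_\Lambda(x)\|_{\rm op}\ge1/4$ with probability at least $1/2$. Its expected cost, excluding inspections of loud cells, is at most $C\kappa(2)M\sqrt\rho$.

### 3.4 Locating the peaks

A sweep over few lags costs much less than inspecting all cells, so the task is to find the right lags. By (4), the long lags have small total mass. They can produce many peaks only if that mass sits where the Fourier transform of the peak pattern is large. Parseval's identity shows that there are few such lags, and a random sample of the peaks is enough to find them.

**Algorithm.** Let $R_0$ be the smallest power of two with $R_0\ge C_1d/\delta^4$, where $C_1$ is large and depends only on $s$.

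1. Compute the pilot $F_0$.
2. Go through the powers of two $R\in[R_0,M^{\alpha/(2s+2)}]$ in decreasing order. In *stage* $R$, put $A=R^{s+1}$ and $\Lambda_0=\{t\in[M]:t<M/R\}$.
   - **(a)** Run the sweep $(\Lambda_0,2/R)$ a total of $\lceil R^{1/4}\rceil$ times.
   - **(b)** Run $\lceil A^{3/2}\rceil$ *rounds*. In each round, select every open cell independently with probability $A^{-2}$ and inspect the selected cells at level $2$. Let $\mathcal T$ be the set of peaks closed by these inspections, and form
   $$\mu_t=\sum_{x\in\mathcal T}S_xe^{j\omega_xt},\qquad\Lambda=\{t\in[M]\setminus\Lambda_0:\|\mu_t\|_{\rm F}^2>A^4|\mathcal T|\}.\tag{6}$$
   End the round with the sweep $(\Lambda,A^{-4})$.
3. Inspect every open cell at level $\ell_0=\log(20R_0^{9(s+1)}/\delta)$.
4. Return $\hat F=F_0+\tilde f$ on closed cells and $\hat F=F_0$ on open cells.

The sweeps are admissible. Indeed, $\sum_t\|\mu_t\|_{\rm F}^2=M|\mathcal T|$ gives $|\Lambda|\le A^{-4}M$, and $A\le M^{\alpha/2}$. Since $M$ is large, there is at least one stage and $\ell_0\le\log M$.

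The next lemma is the core of the analysis.

**Lemma 5 (Progress).** Let $U$ and $U'$ be the sets of open peaks before and after a round. Suppose that $|U|\ge A^9$ and that $\|f_{\Lambda_0}(x)\|_{\rm op}<1/4$ on $U$. Then, conditionally on the history before the round,

$$\mathbb E|U'|\le\Big(1-\frac1{15A}\Big)|U|.$$

Consequently, stage $R$ is likely to leave fewer than $A^9$ open peaks. Apart from the few loud cells, it costs only $C\kappa(2)MR^{-1/4}$ in expectation, and these costs are summable over $R$. After the last stage, the bound on the number of open peaks no longer depends on $M$. This is why step 3 needs no $\log M$.

## 4 Limits of open-loop excitation and of Lipschitz priors

**Theorem 2 (Open-loop experiments).** Under (2),

$$N_{\rm ol}\asymp N_\star\,d_u\big(d_u+d_y+\log(L/\epsilon)\big).$$

For $s=1$, this is the order of the ETFE bound in [1] with a spectrally flat input and a tuned period. Our lower-bound proofs also apply when the plant can be reset to rest, so they cover several independent trajectories. No open-loop input and no estimator can therefore improve the logarithm or the dimension dependence in [1].

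The table compares Theorems 1 and 2 for fixed $\delta$.

| Plant | $N_{\rm ol}/N_\star$ | $N_{\rm ad}/N_\star$ |
|---|---|---|
| Scalar | $\log(L/\epsilon)$ | $1$ |
| One output | $d_u^2+d_u\log(L/\epsilon)$ | $d_u$ |
| One input | $d_y+\log(L/\epsilon)$ | $\sqrt{d_y}$ |
| Square | $d^2+d\log(L/\epsilon)$ | $d^{3/2}\sqrt{\log(2d)}$ |

Strict stability implies that the frequency response is $L$-Lipschitz, and [1] uses this property to pass from a grid to all frequencies. The Lipschitz property alone does not allow the improvement.

**Theorem 3 (Lipschitz responses).** Let $s=1$ and assume (2). Replace Assumption 3 by the condition that $G$ is an FIR filter, of any length, with

$$\|G(e^{j\omega})-G(e^{j\omega'})\|_{\rm op}\le L|\omega-\omega'|.$$

Then every adaptive experiment meeting the guarantee of Problem 1 has length at least $cN_\star d_u(d_u+d_y+\log(L/\epsilon))$.

A Lipschitz response can vary independently across frequency bands. A strictly stable response cannot do so at the same resolution, and only an adaptive experiment can turn this into a better rate.

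## 5 Conclusion and Future Work

The sample complexity of $\mathcal H_\infty$ identification under strict stability is now known up to constants in the regime (2), with and without adaptation. Periodic excitation with the ETFE is optimal among open-loop methods, while adaptation brings the cost down to nearly that of detection.

Our proof gives a large exponent in (2), and we make no claim about performance at moderate accuracy. The complexity below that threshold remains open. So do the number of adaptation rounds required and the case of unknown $s$ and $L$.

## Appendix

We use the following standard facts [18]. If the $\xi_i$ are independent and $\nu$-sub-Gaussian, then $\sum a_i\xi_i$ is $\nu\sum|a_i|^2$-sub-Gaussian. The unit sphere of $\mathbb C^p$ has a $1/4$-net of size at most $9^{2p}$, and $\|X\|_{\rm op}\le2\max\operatorname{Re}a^*Xb$ over two such nets. Hence, if $\Xi\in\mathbb C^{p\times r}$ has independent $\nu$-sub-Gaussian columns,

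$$\mathbb P\big(\|\Xi\|_{\rm op}>C\sqrt{\nu(p+r+z)}\big)\le e^{-z}\qquad(z>0).\tag{7}$$

### A Proof of Lemma 1

Abort the algorithm if its cost is about to exceed $Q$. Put $w_0=M^{-1/4}$ and $n=\lceil2w_0\sigma^2/(D\eta)^2\rceil$. Since $\sigma/(D\eta)\ge L/(\eta P)\ge M/(16P)$ and $M$ is large,

$$cM^{7/4}/P^2\le n\le4w_0\sigma^2/(D\eta)^2 .$$

**Step 1: one probe.** Apply $Db\cos(\omega_xt)$ for $t\in[n]$. Then restart the local clock and apply $Db\sin(\omega_xt)$ for $t\in[n]$. Denote the outputs by $y^{\rm c}_t$ and $y^{\rm s}_t$, and return

$$z=\frac1{Dn\eta}\sum_{t\in[n]}(y_t^{\rm c}+jy_t^{\rm s})e^{-j\omega_xt}+\zeta.$$

Here $\zeta$ is artificial Gaussian noise whose real coordinates are independent with variance $\nu=\sigma^2/(D^2n\eta^2)\le1/(2w_0)$.

The steady-state response contributes exactly $F(x)b$. Write $z=F(x)b+\xi+\zeta+\Delta$. The term $\xi$ collects the effect, on each half of the probe, of the innovations occurring in that half. The term $\Delta$ collects all transients.

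For fixed $a$, the form $\operatorname{Re}a^*\xi$ weights the filtered innovations by a real vector of norm $\|a\|/(D\sqrt n\,\eta)$. Finite Toeplitz sections of $H$ have norm at most $\sigma$. Thus $\xi$ is $\nu$-sub-Gaussian, and $\xi+\zeta$ is $(1/w_0)$-sub-Gaussian.

At local time $t$ of a half starting at time $t_0$, the transient has norm at most

$$2D\sum_{\tau>t}\|g_\tau\|_{\rm op}+\sum_{\tau>t}\|h_\tau e_{t_0+t-\tau}\|.$$

Sum over $t$ and both halves, and use $\mathbb E\|h_\tau e_0\|^2\le d_y\|h_\tau\|_{\rm op}^2$. The $i$th probe occupies a deterministic time window. We therefore obtain $\|\Delta_i\|\le W_i$, where $W_i$ depends only on the innovations and

$$\frac{\mathbb EW_i^2}{\nu}\le\frac{(4DL+2\sqrt{d_y}L_H)^2}{\sigma^2n}\le\frac{16P^3}n .$$

**Step 2: removing the transients.** Answer a query of weight $w$ by averaging $\lceil w/w_0\rceil$ probes. This uses at most $2Q/w_0$ probes in total, hence at most $16Q\sigma^2/(D\eta)^2$ time steps. If the terms $\Delta_i$ were deleted, the answers would follow the query model exactly.

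Compare the processes with and without the $\Delta_i$, conditionally on all innovations and on the query algorithm's own randomness. Given the earlier probes, the next probe is Gaussian with covariance $\nu I$ in both processes. The two means differ by at most $W_i$. By the chain rule, the Kullback–Leibler divergence between the processes is at most

$$\sum_i\frac{\mathbb EW_i^2}{2\nu}\le\frac{16QP^3}{w_0n}\le CP^5M^{-3/8}.$$

Since $M$ is large, Pinsker's inequality bounds their total variation distance by $\delta/2$. The real experiment thus yields an accurate $\hat F$ with probability at least $1-\delta$.

**Step 3: interpolation.** Let $\hat G$ minimize $\max_x\|\hat G(e^{j\omega_x})-\eta\hat F(x)\|_{\rm op}$ over real FIR filters of length $m$. This is a convex problem. The truncation $G_m=\sum_{t<m}g_t\mathrm q^{-t}$ satisfies $\|G-G_m\|_{\mathcal H_\infty}\le L/m^s\le\eta$, so its objective value is at most $9\eta/4$. Hence $E=\hat G-G_m$ has norm at most $9\eta/2$ on the grid.

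Bernstein's inequality bounds the derivative of $E$ in $\omega$ by $m\|E\|_{\mathcal H_\infty}$. Every frequency is within $\pi/M$ of the grid, so

$$\|E\|_{\mathcal H_\infty}\le9\eta/2+(\pi/8)\|E\|_{\mathcal H_\infty}.$$

It follows that $\|E\|_{\mathcal H_\infty}\le9\eta$ and $\|\hat G-G\|_{\mathcal H_\infty}\le\epsilon$. ∎

### B Proof of Lemma 2

Query every pair $(x,\mathbf e_p)$ with weight $1$ and invert the discrete Fourier transform. This gives $\tilde c_t=c_t+\Xi_t$, where $\Xi_t$ has independent $(1/M)$-sub-Gaussian columns. By (7), with probability at least $1-1/M$,

$$\max_t\|\Xi_t\|_{\rm F}\le\lambda:=C\sqrt{d(d_u+d_y+\log M)/M}.$$

Let $F_0$ have coefficients $\tilde c_t\mathbf 1\{\|\tilde c_t\|_{\rm F}>2\lambda\}$. A discarded coefficient has error $\|c_t\|_{\rm F}\le3\lambda$. A retained one has error at most $\lambda<\|c_t\|_{\rm F}$. Thus $\|\gamma_t\|_{\rm F}\le\min\{\|c_t\|_{\rm F},3\lambda\}$, and (3) gives the first claim.

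For the second claim, split the lags at $T=M^{1-2\alpha}$ and note that $2\alpha s=1/2-2\alpha$. By Parseval's identity,

$$\frac1M\sum_x\|f(x)\|_{\rm F}^2=\sum_t\|\gamma_t\|_{\rm F}^2\le9\lambda^2(T+1)+3\lambda\sqrt d\,M^{1/2-2\alpha}\le CP^2M^{-2\alpha}\log M.$$

The right side is at most $M^{-\alpha}$ because $M$ is large. ∎

### C Proof of Lemma 3

Take $r=\lceil576\ell\rceil$, $\theta=1/768$ and $w=C_2d_u(1+\sqrt{d_y/r})$, with $C_2$ a large universal constant. Then $rw\le C\kappa(\ell)$.

Arrange the observations as columns and multiply them by $\sqrt{d_u/r}$. This gives $Z=X+\Xi$ and $Z'=X+\Xi'$, where $X=\sqrt{d_u/r}\,\Phi[b_1\cdots b_r]$. The noise columns are $\nu$-sub-Gaussian with $\nu=1/(C_2(r+\sqrt{d_yr}))$. The test fires if $\|Z^*Z'\|_{\rm op}\ge\theta/2$.

**Step 1: signal.** Since $\mathbb E\|X\|_{\rm F}^2=\|\Phi\|_{\rm F}^2$,

$$\mathbb P(\|X\|_{\rm op}^2>\theta/8)\le8\|\Phi\|_{\rm F}^2/\theta.$$

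Now suppose that $\|\Phi^*a\|\ge1/4$ for a unit vector $a$. The variables $Y_i=d_u|a^*\Phi b_i|^2$ satisfy $\mathbb EY_i\ge1/16$ and $\mathbb EY_i^2\le3(\mathbb EY_i)^2$. The Paley–Zygmund inequality gives $\mathbb P(Y_i\ge1/32)\ge1/12$. By Hoeffding's inequality, at least $r/24$ of these events occur, except with probability $e^{-r/288}$. When they do, $\|X\|_{\rm op}^2\ge r^{-1}\sum_i Y_i\ge\theta$.

**Step 2: noise.** Condition on the $b_i$. Apply (7) after projecting onto the range of $X$, which has dimension at most $r$. Each of $\|X^*\Xi'\|_{\rm op}$ and $\|\Xi^*X\|_{\rm op}$ is then at most $C\|X\|_{\rm op}\sqrt{\nu r}$, except with probability $e^{-r}$.

For unit vectors $a,a'\in\mathbb C^r$, the vectors $\xi=\Xi a$ and $\xi'=\Xi'a'$ are independent and $\nu$-sub-Gaussian. Identify $\mathbb C^{d_y}$ with $\mathbb R^{2d_y}$, and let $\zeta$ be an independent standard Gaussian vector there. For $|\lambda|\nu\le1/2$,

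$$\mathbb Ee^{\lambda\langle\xi,\xi'\rangle}\le\mathbb Ee^{\lambda^2\nu\|\xi\|^2/2}=\mathbb Ee^{\lambda\sqrt\nu\langle\xi,\zeta\rangle}\le\mathbb Ee^{\lambda^2\nu^2\|\zeta\|^2/2}=(1-\lambda^2\nu^2)^{-d_y}\le e^{2\lambda^2\nu^2d_y}.$$

A Chernoff bound and two nets in $\mathbb C^r$ give $\|\Xi^*\Xi'\|_{\rm op}\le C\nu(\sqrt{d_yr}+r)$, except with probability $e^{-r}$. For $C_2$ large we conclude that, except with probability $3e^{-r}$,

$$\|Z^*Z'-X^*X\|_{\rm op}\le\|X\|_{\rm op}^2/4+\theta/8 .$$

On this event the test fires if $\|X\|_{\rm op}^2\ge\theta$, and does not fire if $\|X\|_{\rm op}^2\le\theta/8$. Finally, $e^{-r/288}+3e^{-r}\le e^{-\ell}$. Both claims follow, with $C_0=8/\theta$. ∎

### D Proof of Lemma 4

**Inspections.** A peak has $\|f(x)\|_{\rm op}\ge1$, so it is missed with probability at most $\sum_{i\ge0}e^{-\ell-i}\le2e^{-\ell}$. The cost is always at most $CJ\kappa(\ell+J)+B\le M^{\alpha/8}$, since $M$ is large.

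On a quiet cell, each test fires with probability at most $e^{-2}+1/10\le1/4$. By Minkowski's inequality and $\kappa(\ell+i)\le(1+i)\kappa(\ell)$, the root mean square cost is at most

$$C\sum_{i\ge0}2^{-i}\kappa(\ell+i)+2^{-J}B\le C\kappa(\ell).$$

**Sweeps.** The weight is allowed, since $\rho w\ge M^{-2\alpha}\ge M^{-1/4}$. Projection onto $\Lambda$ is circular convolution with a kernel of squared Euclidean norm $|\Lambda|/M\le\rho$. At each $x$, the projected data are therefore $f_\Lambda(x)b_i$ plus $2r$ independent $(1/w)$-sub-Gaussian noises. Lemma 3 applies with $\Phi=f_\Lambda(x)$. The closing probability is at least $(1-\rho)\cdot2/3\ge1/2$.

The initial queries cost $2M\rho rw\le C\kappa(2)M\rho\log(1/\rho)$. By Parseval's identity and (4), the expected number of cells at which the test fires is at most

$$M\rho+C_0\sum_x\|f_\Lambda(x)\|_{\rm F}^2\le M\rho+C_0M^{1-\alpha}\le CM\sqrt\rho .$$

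Each quiet one costs at most $C\kappa(2)$ in expectation. Since $\rho\log(1/\rho)\le\sqrt\rho$, the claim follows. ∎

### E Proof of Lemma 5

The events $\{x\in\mathcal T\}$, $x\in U$, are independent. By Lemma 4, their probabilities $p_x$ lie in $[\frac23A^{-2},A^{-2}]$. Put

$$k=\mathbb E|\mathcal T|=\sum_{x\in U}p_x\ge\tfrac23A^7,\qquad\bar\mu_t=\mathbb E\mu_t=\sum_{x\in U}p_xS_xe^{j\omega_xt}.$$

Independence and (5) give $\mathbb E\|\mu_t-\bar\mu_t\|_{\rm F}^2\le k$. Moreover, (4) and $R\ge d$ give

$$\sum_{t\notin\Lambda_0}\|\gamma_t\|_{\rm F}\le\sqrt d\,R^s\le A.\tag{8}$$

**Step 1: the discarded lags contribute little on average.** Let $\Gamma=[M]\setminus(\Lambda_0\cup\Lambda)$. By (6), $\|\mu_t\|_{\rm F}\le A^2\sqrt{|\mathcal T|}$ on $\Gamma$. Hence

$$\sum_{x\in U}p_x\langle S_x,f_\Gamma(x)\rangle=\sum_{t\in\Gamma}\langle\bar\mu_t,\gamma_t\rangle\le\sum_{t\notin\Lambda_0}\|\gamma_t\|_{\rm F}\Big(A^2\sqrt{|\mathcal T|}+\|\mu_t-\bar\mu_t\|_{\rm F}\Big).$$

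The last sum runs over a deterministic set. By (8), its expectation is at most $A(A^2+1)\sqrt k$. This is at most $k/4$ when $A\ge96$, which holds for $C_1$ large.

**Step 2: many peaks are visible on $\Lambda$.** Draw $x\in U$ with probabilities $p_x/k$, independently of $\mathcal T$, and let $Y=\langle S_x,f_\Gamma(x)\rangle$. Step 1 gives $\mathbb EY\le1/4$, while (5) and (8) give $Y\ge-A$. Therefore

$$\mathbb P(Y\le1/2)\ge\frac1{4A+2}\ge\frac1{5A}.$$

Since $p_x/k\le3/(2|U|)$, the expected number of $x\in U$ with $\langle S_x,f_\Gamma(x)\rangle\le1/2$ is at least $2|U|/(15A)$. Each such $x$ satisfies

$$\|f_\Lambda(x)\|_{\rm op}\ge\langle S_x,f(x)-f_{\Lambda_0}(x)-f_\Gamma(x)\rangle\ge1-\tfrac14-\tfrac12=\tfrac14 .$$

Either $x$ already belongs to $\mathcal T$, or the sweep closes it with conditional probability at least $1/2$. Thus $\mathbb E(|U|-|U'|)\ge|U|/(15A)$. ∎

### F Proof of Theorem 1: upper bound

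**Step 1: every peak is closed.** Say that stage $R$ succeeds if it ends with fewer than $A^9$ open peaks. Suppose that all earlier stages have succeeded. Then stage $R$ starts with at most $R^C$ open peaks, where $C$ does not depend on $C_1$. For the first stage this follows from $M\le(2R)^{(2s+2)/\alpha}$. For later stages, the number is below $(2R)^{9(s+1)}$.

By Lemma 4, part (a) closes every peak with $\|f_{\Lambda_0}(x)\|_{\rm op}\ge1/4$, except with probability $R^C2^{-R^{1/4}}$. Assume that it does, and let $U_i$ be the set of open peaks after $i$ rounds. These sets decrease, so Lemma 5 shows that $X_i=|U_i|\mathbf 1\{|U_i|\ge A^9\}$ satisfies

$$\mathbb EX_{i+1}\le\Big(1-\frac1{15A}\Big)\mathbb EX_i .$$

Part (b) therefore fails with probability at most $R^Ce^{-\sqrt A/15}$. For $C_1$ large, each of the two failure probabilities is at most $1/R$. Summed over the stages, they contribute at most $4/R_0$.

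If the last stage succeeds, step 3 misses some peak with probability at most $2R_0^{9(s+1)}e^{-\ell_0}=\delta/10$. When no peak is missed, $\max_x\|\hat F(x)-F(x)\|_{\rm op}\le5/4$.

**Step 2: cost.** The pilot costs $d_uM$. Since $A\le M^{\alpha/2}$, each cell is inspected at most $CM^{3\alpha/4}$ times. All inspections of loud cells together thus cost at most

$$CM^{1-\alpha}\cdot M^{3\alpha/4}\cdot M^{\alpha/8}\le M.$$

By Lemma 4, the remaining cost of stage $R$ has expectation at most

$$C\kappa(2)M\big(R^{1/4}R^{-1/2}+A^{3/2}A^{-2}\big)\le C\kappa(2)MR^{-1/4}.$$

For $C_1$ large, the sum over the stages is at most $\kappa(2)M\delta/10$. By Markov's inequality, this part of the cost exceeds $\kappa(2)M$ with probability at most $\delta/10$.

In step 3, the costs of the quiet cells are conditionally independent, with second moments at most $C\kappa(\ell_0)^2$. By Chebyshev's inequality, they total at most $CM\kappa(\ell_0)$, except with probability $1/M$. Finally, $\ell_0\le C\log(d/\delta)$.

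**Step 3: conclusion.** Including the conditioning in Section 3.2, the excluded events have total probability at most $3/M+4/R_0+\delta/5\le\delta/2$. Lemma 1 applies with $Q=CM\kappa(\log(d/\delta))\le M^{9/8}$. Since $M\asymp(L/\epsilon)^{1/s}$, the upper bound follows. ∎

### G Proof of Theorem 1: lower bound

Steps 1 and 2 of this proof are reused in Appendices H and I.

**Step 1: bumps.** Let the noise be i.i.d. $\mathcal N(0,\sigma^2I)$ and let the past inputs be zero. Fix an experiment of length $N$ that meets the guarantee of Problem 1. Put

$$n=\big\lfloor\tfrac12(L/(16\epsilon))^{1/s}\big\rfloor,\qquad K=\lfloor(n-1)/2\rfloor,\qquad\theta_i=2\pi i/n,\qquad\beta=\frac{\epsilon^2D^2N}{\sigma^2Kd_u}.$$

Then $N\asymp N_\star d_u\beta$, so it suffices to bound $\beta$ from below.

For $1\le i\le K$, define the real filter

$$\phi_i(\mathrm q)=\sum_{t=0}^{2n}\lambda_t\cos(\theta_it)\,\mathrm q^{-t},\qquad\lambda_t=\frac2n\Big(1-\frac{|t-n|}n\Big).$$

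Its response is $e^{-j\omega n}[\mathcal F(\omega-\theta_i)+\mathcal F(\omega+\theta_i)]$, where $\mathcal F(\omega)=\sin^2(n\omega/2)/(n\sin(\omega/2))^2$ is the normalized Fejér kernel. The $n$ translates of $\mathcal F$ by multiples of $2\pi/n$ sum to one. Consequently,

$$\phi_i(e^{j\theta_{i'}})=\mathbf 1\{i=i'\},\qquad\sum_i|\phi_i(e^{j\omega})|\le1,\qquad\sum_i\sum_{t\in[N]}\|\phi_i(\mathrm q)u_t\|^2\le ND^2.\tag{9}$$

The last inequality follows from Parseval's identity and holds for every input path. Since $\sum_t\lambda_t=2$, any filter supported on $0\le t\le 2n$ with $\|g_t\|_{\rm op}\le8\epsilon\lambda_t$ satisfies Assumption 3.

**Step 2: one missing bump.** Let $k=\lceil d/2\rceil$. Draw the following three families independently:

- i.i.d. uniform indices $i_1,\dots,i_k\in\{1,\dots,K\}$;
- uniformly random distinct coordinates $p_1,\dots,p_k\in\{1,\dots,d_u\}$;
- a uniformly random orthonormal family $a_1,\dots,a_k\in\mathbb R^{d_y}$.

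Set

$$\Delta_l=3\epsilon\,\phi_{i_l}a_l\mathbf e_{p_l}^\top,\qquad G^{(0)}=\sum_{l=1}^k\Delta_l,\qquad G^{(l)}=G^{(0)}-\Delta_l .$$

By orthonormality, these $k+1$ systems have $\|g_t\|_{\rm op}\le3\epsilon\lambda_t$, so they are admissible. They are pairwise at least $3\epsilon$ apart, as one sees by evaluating at $\theta_{i_l}$ in direction $\mathbf e_{p_l}$. The events $E_l=\{\|\hat G-G^{(l)}\|_{\mathcal H_\infty}\le\epsilon\}$, $0\le l\le k$, are thus disjoint.

Let $\mathbb P_+$ be the joint law of parameters and data when the plant is $G^{(0)}$. Let $\mathbb P_-$ be the joint law when it is $G^{(k)}$. Disjointness, exchangeability and the guarantee give

$$\mathbb P_+(E_k)\le\delta/k,\qquad\mathbb P_-(E_k)\ge9/10 .$$

Put $z_t=(3\epsilon/\sigma)\,\mathbf e_{p_k}^\top\phi_{i_k}(\mathrm q)u_t$. Under $\mathbb P_-$, given the first $k-1$ bumps, the pair $(i_k,p_k)$ is independent of the data and uniform on at least $Kd_u/2$ values. By (9), $\mathbb E_-\sum_tz_t^2\le18\beta$. Let $\mathcal E=72\beta$ and $\mathcal S=E_k\cap\{\sum_tz_t^2\le\mathcal E\}$. Markov's inequality yields

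$$\mathbb P_-(\mathcal S)\ge1/2,\qquad\mathbb P_+(\mathcal S)\le\delta/k.\tag{10}$$

**Step 3: change of measure.** Let $d'=d_y-k+1\ge d_y/2$. We may generate $a_k$ as $O\chi/\sqrt{d'}$. Here the columns of $O$ form a uniformly random orthonormal basis of $\{a_1,\dots,a_{k-1}\}^\perp$, and $\chi$ is an independent uniform sign vector. Condition on the seed and on all parameters except $\chi$. The event $\mathcal S$ is then determined by the data.

Under $\mathbb P_-$, the vectors $\xi_t=(y_t-G^{(k)}(\mathrm q)u_t)/\sigma$ are i.i.d. standard Gaussian, and $z_t$ is predictable. We pad the energy to the fixed value $\mathcal E$. Take an extra independent standard Gaussian vector $\xi_N$ and define

$$\tilde z_t=z_t\mathbf 1\Big\{\sum_{\tau\le t}z_\tau^2\le\mathcal E\Big\}\ \ (t<N),\qquad\tilde z_N=\Big(\mathcal E-\sum_{t<N}\tilde z_t^2\Big)^{1/2},\qquad Z=\sum_{t\le N}\tilde z_t\xi_t .$$

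The $\tilde z_t$ are predictable and their squares sum to $\mathcal E$. The exponential martingale gives $\mathbb E_-\exp(a^\top Z-\|a\|^2\mathcal E/2)=1$ for every $a$. Hence $Z\sim\mathcal N(0,\mathcal EI)$ under $\mathbb P_-$.

For fixed $a_k$, the likelihood ratio of the data is $\exp(a_k^\top\sum_tz_t\xi_t-\frac12\sum_tz_t^2)$. On $\mathcal S$, it equals the average of $\exp(a_k^\top Z-\mathcal E/2)$ over $\xi_N$. Averaging also over $\chi$ and removing the conditioning, we get

$$\mathbb P_+(\mathcal S)=\mathbb E_-[\mathbf 1_{\mathcal S}\mathcal L],\qquad\mathcal L=e^{-\mathcal E/2}\prod_{i=1}^{d'}\cosh\big((O^\top Z)_i/\sqrt{d'}\big).$$

The arguments of $\cosh$ are i.i.d. $\mathcal N(0,\mathcal E/d')$. Since $1/\cosh x\le\min\{1,\,1-x^2/2+x^4/4\}$,

$$\mathbb E_-\mathcal L^{-1}\le\exp\Big(\min\Big\{\frac{\mathcal E}2,\frac{3\mathcal E^2}{4d'}\Big\}\Big).$$

By Cauchy–Schwarz, $\mathbb P_-(\mathcal S)^2\le\mathbb P_+(\mathcal S)\,\mathbb E_-\mathcal L^{-1}$. Together with (10), this gives

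$$\min\Big\{\frac{\mathcal E}2,\frac{3\mathcal E^2}{4d'}\Big\}\ge\log\frac k{4\delta}\ge\frac14\log\frac d\delta .$$

The last step uses $k/(4\delta)\ge5/2$ and $d\le2k$. Therefore $d_u\beta\ge c\kappa(\log(d/\delta))$, as required.

For Remark 1, run the same argument with $k=1$, taking $E_1$ to be the event that the test declares $G=0$. ∎

### H Proof of Theorem 2

**Upper bound.** Measure every cell and apply Lemma 1 with $Q=MB$.

**Lower bound.** Keep the setting of Step 1 in Appendix G. Let $P_G$ be the law of the seed and the data under plant $G$. For any experiment, adaptive or not, the chain rule gives

$$\mathrm{KL}(P_G\|P_{G'})=\frac1{2\sigma^2}\mathbb E_G\sum_{t\in[N]}\|(G-G')(\mathrm q)u_t\|^2.\tag{11}$$

Suppose that a prior $\pi$ on admissible plants gives mass at most $p$ to every $\mathcal H_\infty$ ball of radius $\epsilon$. The success event has probability at least $0.9$ under the true joint law, and at most $p$ under $\pi\otimes P_0$. Data processing gives Fano's inequality in the form

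$$\mathbb E_{G\sim\pi}\mathrm{KL}(P_G\|P_0)\ge0.9\log(1/p)-\log2.\tag{12}$$

Take $G=8\epsilon\,\phi_iab^\top$, with $i$, $a$ and $b$ independent and uniform on $\{1,\dots,K\}$, $\{\pm d_y^{-1/2}\}^{d_y}$ and $\{\pm d_u^{-1/2}\}^{d_u}$. Two such plants within distance $2\epsilon$ must have $i=i'$ and $(a^\top a')(b^\top b')\ge3/4$. Both inner products then have modulus at least $3/4$. By Hoeffding's inequality, we may take $p=4K^{-1}e^{-(d_u+d_y)/4}$.

In open loop, the law of the input does not depend on $G$. Hence (9), (11) and $\mathbb Ebb^\top=I/d_u$ bound the left side of (12) by $32\beta$. It follows that $\beta\ge c(d_u+d_y+\log K)$, and $\log K\asymp\log(L/\epsilon)$ by (2). ∎

### I Proof of Theorem 3

Keep the setting of Step 1 in Appendix G, with $s=1$. Consider $G=\sum_i\phi_iX_i$, where the $X_i$ are real matrices with $\|X_i\|_{\rm op}\le8\epsilon$. By (9), $G(e^{j\theta_i})=X_i$ and $\|G\|_{\mathcal H_\infty}\le8\epsilon$. Bernstein's inequality bounds the Lipschitz constant by $16n\epsilon\le L$, so all these plants are admissible. We prove three bounds on $\beta$.

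**Step 1: $\beta\ge cd_y$.** Draw the $X_i$ independently and uniformly from the operator-norm ball of radius $8\epsilon$. An $\mathcal H_\infty$ ball of radius $\epsilon$ confines each $X_i$ to a real ball of radius $2\epsilon$. We may thus take $p=4^{-Kd_ud_y}$. By (11), $\mathrm{KL}(P_G\|P_0)\le32\beta Kd_u$ for every such $G$. Now apply (12).

**Step 2: $\beta\ge cd_u$.** We use Assouad's method [19]. Let $X_i=8\epsilon\,\mathbf e_1\chi_i^\top/\sqrt{d_u}$, with independent uniform sign vectors $\chi_i$. By (9) and (11), the divergence caused by flipping one sign, averaged over the $Kd_u$ signs, is at most $128\beta/d_u$. By Pinsker's and Jensen's inequalities, every estimator gets an expected fraction of at least $\frac12(1-8\sqrt{\beta/d_u})$ of the signs wrong.

On the other hand, estimate $\chi_i$ by the signs of the first row of $\operatorname{Re}\hat G(e^{j\theta_i})$. If $\hat G$ is $\epsilon$-accurate, at most a fraction $1/64$ of these signs are wrong. The expected fraction is therefore at most $1/64+\delta<1/4$, which forces $\beta\ge d_u/256$.

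**Step 3: $\beta\ge c\log K$.** Repeat Steps 2 and 3 of Appendix G with $k=\lceil K/2\rceil$. This time take the $i_l$ uniformly random and distinct, the $p_l$ i.i.d. uniform, and $a_l=\mathbf e_1$. The $k+1$ plants are admissible and pairwise at least $3\epsilon$ apart. The pair $(i_k,p_k)$ is again conditionally uniform on at least $Kd_u/2$ values, so (10) holds.

Now $\mathcal L=\exp(\mathbf e_1^\top Z-\mathcal E/2)$ and $\mathbb E_-\mathcal L^{-1}=e^{\mathcal E}$. Cauchy–Schwarz gives $72\beta=\mathcal E\ge\log(k/(4\delta))$.

Combining the three bounds with $N\asymp N_\star d_u\beta$ completes the proof. ∎
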